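\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

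\title{A Rigidity Dichotomy for Polynomial Inequalities\\ on the Matrix Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Recht--R\'e problem and its relatives ask for the least eigenvalue of a
self-adjoint noncommutative polynomial \(f(B_1,\ldots,B_n)\) over real
matrices with \(B_i\succeq0\) and \(\sum_iB_i\preceq I\), where \(n\ge2\).
For one quadratic polynomial, Zhao proved that all extremizers contain the
same \(n\)-dimensional block, and asked whether this is stable.
We prove a dichotomy for every \(f\). Either there are finitely many
irreducible extremizers, and every near-extremizer approximately contains one
of them with a dimension-free error bound, or there are uncountably many, of
unbounded dimension.
Among polynomials of degree at most \(2k\), all outside an algebraic
hypersurface have exactly one irreducible extremizer, with square-root
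stability. The corresponding statement fails for cubics in \(54\) variables.
We characterize the unique extremizers, and show that the least dimension
which tests all inequalities of degree at most \(2k\) is exactly
\(n+n^2+\cdots+n^k\).
Finally, for permutation-invariant polynomials of bounded degree with
coefficients in \(\Q[n]\), one can decide validity and rigidity for all \(n\)
at once. In any one fixed dimension, validity for all \(n\) is undecidable.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The mean of several steps of a randomized linear iteration is a polynomial in
the update matrices. To compare two sampling rules in the worst case, one
must find an extreme eigenvalue of such a polynomial over matrices of every
size. The usual normalization is \(B_i\succeq0\) and \(\sum_iB_i\preceq I\),
which defines the \emph{matrix simplex}. Besides the optimal constant, one
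wants to know which matrices attain it and how large they must be.

Recht and R\'e posed the best-known problem of this kind, a matrix
arithmetic--geometric mean inequality \cite{recht}. Lai and Lim refuted it by
solving a semidefinite program \cite{lailim}, and De Sa gave explicit
counterexamples \cite{desa}. The semidefinite method treats one value of \(n\)
at a time and, as Lai and Lim point out, does not reveal the smallest
dimension of a counterexample. They also proved
\begin{equation}
 \sum_{i\ne j}B_iB_j\succeq-\frac{n-1}{4n}I.
 \label{eq:two}
\end{equation}
Zhao \cite{zhao} showed that \eqref{eq:two} is sharp for every \(n\), and that
equality forces one particular family of rank-one \(n\times n\) matrices to
split off as a direct summand. This is a strong conclusion. A condition on a
single vector determines the matrices on the entire invariant subspace that
the vector generates.

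We show that this behavior is the rule in even degree. Almost every polynomial
of degree at most \(2k\) forces a unique block, and an eigenvalue within
\(\eps\) of the optimum forces that block up to \(O(\sqrt\eps)\), whatever the
ambient dimension. For an arbitrary polynomial there are just two
possibilities: finitely many stable blocks, or uncountably many irreducible
extremizers of unbounded dimension. A bound on the dimensions of the
irreducible extremizers therefore implies both finiteness and stability. We
also answer the stability question for \eqref{eq:two} raised in \cite{zhao}.

The blocks have a short description. Put \(B_0=I-\sum_{i\ge1}B_i\). An
irreducible family with a unit vector \(x\) is the unique extremizer of some
polynomial of degree at most \(2k\) exactly when
\[
 \ran B_i=\{B_i\,q(B)x:\deg q<k\}\qquad(0\le i\le n).
\]
For \(k=1\) the matrices must have rank at most one, as in Zhao's example. For
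general \(k\) the largest such block has dimension \(n+n^2+\cdots+n^k\).

Our last results concern statements made for every \(n\), such as the
sharpness of \eqref{eq:two}. For permutation-invariant polynomials of bounded
degree with coefficients in \(\Q[n]\), the sharp constant is eventually an
algebraic function of \(n\), and one finite computation decides validity and
rigidity for all \(n\). It is essential here that the dimension is
unrestricted.

Several ingredients are known. Helton, Klep and McCullough proved that the
optimal constant for fixed \(n\) is the value of one semidefinite program
\cite{hkm}; see \cite{jkm} for recent extensions.
Corollary~\ref{cor:moments} below is a moment form of their result. Methods
for extracting \emph{some} optimizer appear in \cite{pna,ckp}. The usual
flatness test compares the ranks of consecutive moment matrices. It does not
detect Zhao's block from moments of degree two, where the ranks are \(1\) and
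\(n\). We use Naimark's projection representation in the way it is used in
\cite{zhao}. The contraction introduced in Section~\ref{sec:moments} is
related to canonical moments on an interval \cite{ds} and to Milton's
continued fractions for multicomponent composites \cite{milton}. The dimension
count behind genericity is a standard one \cite{bdl}. Reduction of symmetric
semidefinite programs to a size independent of \(n\) is also a known idea
\cite{rtal}, and undecidability results for scalar inequalities in arbitrarily
many variables appear in \cite{abdr}.

The main contributions are the dichotomy, generic rigidity, the description of
the blocks and the exact dimension. We do not compute new Recht--R\'e
constants, and we make no claim that the decision procedure is efficient.

\section{The extremal problem}
\label{sec:problem}

Fix \(n\ge2\) and \(k\ge1\). Hilbert spaces are real and may be
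infinite-dimensional. A family \(B=(B_1,\ldots,B_n)\) of self-adjoint
operators on \(H\) is \emph{feasible} if
\[
 B_i\succeq0\quad(1\le i\le n),\qquad B_0:=I-\sum_{i=1}^nB_i\succeq0.
\]
A \emph{block} of \(B\) is its restriction to a nonzero closed invariant
subspace. Every block is a direct summand. The family is \emph{irreducible} if
it has no proper block. Families are identified when they are orthogonally
equivalent.

Let \(\cP_j\) be the space of real polynomials of degree at most \(j\) in
noncommuting variables \(X_1,\ldots,X_n\). Its dimension is
\[
 N_j:=1+n+\cdots+n^j.
\]
Put \(X_0=1-\sum_{i\ge1}X_i\), and let \(q\mapsto q^*\) reverse every word.
A \emph{pair} \((B,x)\) is a feasible family with a unit vector. Write
\[
 H_j:=\{q(B)x:q\in\cP_j\}.
\]
The pair is \emph{cyclic} if \(\bigcup_jH_j\) is dense in \(H\). It is
\emph{saturated} (at level \(k\)) if
\begin{equation}
 B_iH=B_iH_{k-1}\qquad(0\le i\le n).
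 \label{eq:saturated}
\end{equation}
Summing over \(i\) shows that a saturated pair has \(H=H_k\).

For \(f=f^*\), define
\[
 \lambda(f):=\inf_{(B,x)}\ip{x}{f(B)x}.
\]
A pair attaining the infimum is \emph{extremal}, and so is its family. Since
\(f(B)\succeq\lambda(f)I\), a pair is extremal exactly when
\(f(B)x=\lambda(f)x\).

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
For every \(f=f^*\in\cP_{2k}\), exactly one of the following holds.
\begin{enumerate}[(a)]
\item There are finitely many irreducible extremal families
\(A^{(1)},\ldots,A^{(s)}\), and their dimensions sum to at most \(N_k\). A
feasible family is extremal if and only if it has one of them as a block.
Moreover, there are \(c,\theta,\eps_0>0\), depending only on \(f\) and \(n\),
with the following property. If a pair satisfies
\(\ip{x}{f(B)x}\le\lambda(f)+\eps\) with \(0\le\eps\le\eps_0\), then for some
\(j\) there is an isometry \(U\) from the space of \(A^{(j)}\) into \(H\) with
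\begin{equation}
 \norm{B_iU-UA^{(j)}_i}\le c\,\eps^\theta\qquad(1\le i\le n).
 \label{eq:stable}
\end{equation}
\item There are uncountably many finite-dimensional irreducible extremal
families, and their dimensions are unbounded.
\end{enumerate}
\end{theorem}

We call \(f\) \emph{rigid} in case (a) and \emph{flexible} in case (b). Since
\(k\) is arbitrary, the theorem covers polynomials of odd degree too.

\begin{theorem}[Generic rigidity in even degree]
\label{thm:generic}
\leavevmode
\begin{enumerate}[(i)]
\item Outside an algebraic hypersurface in the space of self-adjoint elements
of \(\cP_{2k}\), every \(f\) is rigid with \(s=1\) and \(\theta=1/2\). In
addition, there is a unit vector \(x^\star\), depending only on \(f\), such
that the isometry in \eqref{eq:stable} can be chosen with
\begin{equation}
 \norm{Ux^\star-x}\le c\,\eps^\theta.
 \label{eq:stablevector}
\end{equation}
The two estimates cannot hold together with any \(\theta>1/2\).
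\item Outside an algebraic hypersurface in the space of self-adjoint elements
of \(\cP_{2k}\) invariant under permutations of \(X_1,\ldots,X_n\), every
\(f\) is rigid with \(\theta=1/2\), and the families \(A^{(j)}\) are
relabelings of one another.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:odd} shows that \(\cP_{2k}\) cannot in general be
replaced by \(\cP_3\) in part (i).

\begin{theorem}[The unique extremizers and their dimension]
\label{thm:dimension}
\leavevmode
\begin{enumerate}[(i)]
\item A pair is the only cyclic extremal pair of some \(f=f^*\in\cP_{2k}\), up
to orthogonal equivalence, if and only if it is irreducible and saturated.
\item Every \(f=f^*\in\cP_{2k}\) has an extremal family of dimension at most
\[
 d_{n,k}:=n+n^2+\cdots+n^k
\]
in which each of \(B_0,\ldots,B_n\) has rank at most \(N_{k-1}\).
\item Some \(f=f^*\in\cP_{2k}\) is positive semidefinite on all feasible
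families of dimension less than \(d_{n,k}\), but not on all those of dimension
\(d_{n,k}\).
\end{enumerate}
\end{theorem}

Compression to \(H_k\) gives the standard upper bound \(N_k=d_{n,k}+1\).
Part (iii) shows that only one dimension can be saved. The results for all
\(n\) at once are stated in Section~\ref{sec:alln}.

We use the following facts about semialgebraic sets \cite{bcr}. They admit
effective quantifier elimination over \(\Q\). Each is a finite union of
semialgebraic smooth manifolds. A family with base of dimension \(a\) and
fibers of dimension at most \(b\) has dimension at most \(a+b\), and
projection does not increase dimension. A set of less than full dimension lies
in an algebraic hypersurface. Finally, if \(u,v\ge0\) are continuous
semialgebraic functions on a compact semialgebraic set and \(v\) vanishes
wherever \(u\) does, then \(v\le c\,u^\alpha\) for some \(c,\alpha>0\). This
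is the \L{}ojasiewicz inequality.

\section{A self-contained description of the moments}
\label{sec:moments}

A pair defines a functional \(L(q)=\ip{x}{q(B)x}\) on \(\cP_{2k}\). Let
\(\cM\) be the set of these functionals. We show that, once the moments of
degree less than \(2k\) are fixed, the remaining ones are described by a
positive contraction that is free on a subspace and prescribed on its
complement.

Let \(E=\cP_{k-1}^{\,n+1}\), with coordinate projections \(P_0,\ldots,P_n\).
For \(p=(p_0,\ldots,p_n)\in E\), put
\[
 \sigma(p):=\sum_{i=0}^nX_ip_i,\qquad
 D(p):=\sum_{i=0}^np_i^*X_ip_i-\sigma(p)^*\sigma(p).
\]
For \(q\in\cP_{k-1}\), put \(\hat q=(q,\ldots,q)\), so that
\(\sigma(\hat q)=q\). The map \(\sigma:E\to\cP_k\) is onto. Hence the subspace
\(E':=\sigma^{-1}(\cP_{k-1})\) has dimension
\begin{equation}
 \dim E'=(n+1)N_{k-1}-n^k=2N_{k-1}-1.
 \label{eq:dimE}
\end{equation}
A linear functional \(L\) on \(\cP_{2k}\) with \(L(1)=1\) and \(L(q^*)=L(q)\)
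defines two symmetric forms on \(E\):
\[
 G_L(p,p')=\sum_{i=0}^nL(p_i^*X_ip_i'),\qquad
 M_L(p,p')=L\bigl(\sigma(p)^*\sigma(p')\bigr).
\]
Call \(L\) \emph{admissible} if \(0\preceq M_L\preceq G_L\).

The functional of a pair is admissible. To see this, define
\[
 Vz=(B_i^{1/2}z)_{i=0}^n,\qquad R=VV^T,\qquad
 \xi(p)=\bigl(B_i^{1/2}p_i(B)x\bigr)_{i=0}^n.
\]
Then \(V:H\to H^{n+1}\) is an isometry and \(R\) is an orthogonal projection.
If \(\Pi_i\) are the coordinate projections of \(H^{n+1}\), then
\begin{equation}
 B_i=V^T\Pi_iV,\qquad \Pi_i\xi(p)=\xi(P_ip),\qquad V^T\xi(p)=\sigma(p)(B)x.
 \label{eq:naimark}
\end{equation}
Consequently
\begin{equation}
 \norm{\xi(p)}^2=G_L(p,p),\quad
 \norm{V^T\xi(p)}^2=M_L(p,p),\quad
 \norm{(I-R)\xi(p)}^2=L(D(p)).
 \label{eq:norms}
\end{equation}

Conversely, let \(L\) be admissible. Let \(\cK_L\) be the Euclidean space
obtained from \((E,G_L)\) by factoring out the null vectors. Write \([p]\) for
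the class of \(p\), and \(\cK_L'\) for the image of \(E'\). The \(P_i\)
descend to orthogonal projections with sum \(I\). There is a unique operator
\(C_L\) on \(\cK_L\) with
\[
 \ip{[p]}{C_L[p']}=M_L(p,p'),\qquad 0\preceq C_L\preceq I.
\]
For \(p'\in E'\) and \(q=\sigma(p')\), we have
\(G_L(p,\hat q)=L(\sigma(p)^*q)=M_L(p,p')\) for all \(p\). Therefore
\begin{equation}
 C_L[p']=[\widehat{\sigma(p')}]\qquad(p'\in E').
 \label{eq:forced}
\end{equation}
Thus \(\cK_L'\) is invariant under \(C_L\), and \(C_L\) acts there as the
orthogonal projection onto \(\{[\hat q]:q\in\cP_{k-1}\}\).

\begin{lemma}[Changing the top moments]
\label{lem:change}
Let \(L\) be admissible. Let \(C\) be an operator on \(\cK_L\) with
\(0\preceq C\preceq I\) that agrees with \(C_L\) on \(\cK_L'\). On
\(H=\ran C\), put
\begin{equation}
 B_i=C^{1/2}P_iC^{1/2}+\frac{I-C}{n+1}\quad(0\le i\le n),\qquad x=[\hat1].
 \label{eq:model}
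\end{equation}
Then \((B,x)\) is a pair, and
\begin{equation}
 q(B)x=[\hat q]\quad(q\in\cP_{k-1}),\qquad
 \sigma(p)(B)x=C^{1/2}[p]\quad(p\in E).
 \label{eq:modelaction}
\end{equation}
In particular \(H=H_k\). The functional \(L^C\) of this pair depends affinely
on \(C\), agrees with \(L\) on \(\cP_{2k-1}\), and has \(C_{L^C}=C\). For
\(C=C_L\) it equals \(L\).
\end{lemma}
\begin{proof}
The operators in \eqref{eq:model} preserve \(\ran C\), are positive
semidefinite, and sum to \(I\). The vector \(x\) is fixed by \(C\), and
\(\norm{x}^2=L(1)=1\).

Since \(C\) is a projection on the invariant subspace \(\cK_L'\), we have
\(C^{1/2}=C_L\) there. Every \([\hat q]\) is fixed by \(C\), so
\[
 B_i[\hat q]=C^{1/2}[P_i\hat q]\qquad(q\in\cP_{k-1}).
\]
If \(\deg q\le k-2\), then \(P_i\hat q\in E'\), and \eqref{eq:forced} turns
the right side into \([\widehat{X_iq}]\). Induction on the degree proves the
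first identity in \eqref{eq:modelaction}. Taking \(q=p_i\) in the last display
and summing over \(i\) proves the second.

It follows that \(L^C(\sigma(p)^*\sigma(p'))=\ip{[p]}{C[p']}\). These products
span \(\cP_{2k}\), and those with \(p'\in E'\) span \(\cP_{2k-1}\). The form
\(G_L\) depends only on \(L|_{\cP_{2k-1}}\). The remaining assertions follow.
\end{proof}

We call the pair \eqref{eq:model} with \(C=C_L\) the \emph{model} of \(L\),
and denote it by \((B^L,x^L)\). Its space \(H^L\) has dimension at most
\(N_k\).

\begin{corollary}[The moment set]
\label{cor:moments}
The set \(\cM\) consists exactly of the admissible functionals. It is compact,
convex and semialgebraic.
\end{corollary}
\begin{proof}
Every admissible functional comes from its model. Admissibility is a system of
linear matrix inequalities, and \(|L(w)|\le1\) for every word \(w\).
\end{proof}

Thus \(\lambda(f)=\min_{L\in\cM}L(f)\) for \(f=f^*\in\cP_{2k}\). We call the
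minimizers \emph{optimal}.

Let \(\Gamma\) be a group of permutations of \(X_1,\ldots,X_n\), and let
\(\cM^\Gamma\) be the set of invariant functionals in \(\cM\).

\begin{lemma}[Extreme functionals]
\label{lem:extreme}
If \(L\) is an extreme point of \(\cM^\Gamma\), then \(C_L\) is a projection,
and any two irreducible blocks of \(B^L\) are equivalent after relabeling by
an element of \(\Gamma\). If \(L\) is an extreme point of \(\cM\), then
\(B^L\) is irreducible.
\end{lemma}
\begin{proof}
Let \(\gamma\in\Gamma\) act on \(E\) by
\((\gamma p)_{\gamma(i)}=\gamma(p_i)\), with \(\gamma(0)=0\). This action
preserves \(G_L\) and \(M_L\). It induces an orthogonal action on \(\cK_L\)
which commutes with \(C_L\), fixes \(x^L\), and permutes the \(B_i^L\) by
conjugation.

The operators
\[
 C_-=C_L^2,\qquad C_+=2C_L-C_L^2
\]
satisfy the hypotheses of Lemma~\ref{lem:change} and commute with \(\Gamma\).
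Hence \(L^{C_\pm}\in\cM^\Gamma\), and their average is \(L\). Extremality
gives \(C_-=C_+\), so \(C_L^2=C_L\).

Suppose an orthogonal projection \(T\ne0,I\) on \(H^L\) commutes with \(B^L\)
and with \(\Gamma\). By cyclicity, \(t=\norm{Tx^L}^2\) lies in \((0,1)\).
After normalization, \(Tx^L\) and \((I-T)x^L\) define two elements of
\(\cM^\Gamma\) whose combination with weights \(t,1-t\) is \(L\). Both must
equal \(L\), so
\[
 \ip{Tx^L}{q(B^L)x^L}=t\,\ip{x^L}{q(B^L)x^L}\qquad(q\in\cP_k).
\]
This gives \(Tx^L=tx^L\), which is impossible for a projection.

For the trivial group, this proves irreducibility. In general, take \(T\) to
be the projection onto the span of all irreducible invariant subspaces whose
blocks are \(\Gamma\)-relabelings of one given block. Then \(T=I\).
\end{proof}

\section{A slack polynomial for every saturated pair}
\label{sec:slack}

Suppose that \(L\in\cM\) and that \(C_L\) is a projection. The model is then
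\(B_i^L=C_LP_i\) on \(\ran C_L\). Put
\[
 E_-=\{p\in E:C_L[p]=0\},\qquad E_+=\{p\in E:C_L[p]=[p]\}.
\]
Choose finite spanning sets \(S_\pm\) of \(E_\pm\), and define
\begin{equation}
 g_L:=\sum_{p\in S_-}\sigma(p)^*\sigma(p)+\sum_{p\in S_+}D(p)\in\cP_{2k}.
 \label{eq:slack}
\end{equation}
By \eqref{eq:norms}, \(g_L(B)\succeq0\) for every feasible family. By
construction, \(L(g_L)=0\).

\begin{lemma}[An approximate intertwiner]
\label{lem:intertwine}
There is a constant \(c\), depending only on \(L\) and \(S_\pm\), with the
following property. For every pair \((B,x)\) there is a linear map
\(J:H^L\to H\) such that
\[
 Jx^L=x,\qquad\norm J\le c,\qquad
 \norm{B_iJ-JB_i^L}\le c\,\ip{x}{g_L(B)x}^{1/2}\quad(1\le i\le n).
\]
\end{lemma}
\begin{proof}
Put \(\delta=\ip{x}{g_L(B)x}^{1/2}\), and fix a norm \(|\cdot|\) on \(E\). All
implied constants are independent of the pair. By \eqref{eq:norms} and
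linearity of \(\xi\),
\begin{equation}
 \norm{V^T\xi(p)}=O(\delta|p|)\quad(p\in E_-),\qquad
 \norm{(I-R)\xi(p)}=O(\delta|p|)\quad(p\in E_+).
 \label{eq:small}
\end{equation}
Fix a linear map \(\rho:H^L\to E_+\) with \([\rho h]=h\) and
\(\rho x^L=\hat1\). Define
\[
 Jh=V^T\xi(\rho h)=\sigma(\rho h)(B)x.
\]
Then \(Jx^L=x\). Also \(\norm J=O(1)\), because every word in \(B\) is a
contraction.

For a unit vector \(h\), equation \eqref{eq:naimark} and the second estimate
in \eqref{eq:small} give
\[
 B_iJh=V^T\Pi_iR\,\xi(\rho h)=V^T\xi(P_i\rho h)+O(\delta).
\]
The element \(P_i\rho h-\rho B_i^Lh\) has class \((I-C_L)P_ih\), so it lies in
\(E_-\). The first estimate in \eqref{eq:small} now gives
\[
 V^T\xi(P_i\rho h)=V^T\xi(\rho B_i^Lh)+O(\delta)=JB_i^Lh+O(\delta).
 \qedhere
\]
\end{proof}

\begin{lemma}[Saturation]
\label{lem:saturation}
A cyclic pair with functional \(L\) is saturated if and only if \(C_L\) is a
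projection. In that case it is equivalent to the model of \(L\).
\end{lemma}
\begin{proof}
By \eqref{eq:norms}, the map \(\xi\) identifies \(\cK_L\) isometrically with
\(\bigoplus_iB_i^{1/2}H_{k-1}\), and identifies \(C_L\) with the compression
of \(R\) to that subspace. If the pair is saturated, then
\(H=H_{k-1}+\ker B_i\) for each \(i\). The subspace then contains
\(VH=\ran R\), so the compression is a projection.

Conversely, let \(C_L\) be a projection. Since \(L(g_L)=0\),
Lemma~\ref{lem:intertwine} gives a map \(J\) with \(Jq(B^L)x^L=q(B)x\) for all
\(q\). It is onto by cyclicity. It is isometric because \(H^L\) consists of
the vectors \(q(B^L)x^L\) with \(q\in\cP_k\), and both sides have squared norm
\(L(q^*q)\). Finally, the model is saturated, since
\[
 B_i^LH^L\subseteq C_LP_i\cK_L=\{B_i^L[\hat q]:q\in\cP_{k-1}\}.
 \qedhere
\]
\end{proof}

Accordingly, we call \(L\) saturated when \(C_L\) is a projection.

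\section{All equality cases and their stability}
\label{sec:rigidity}

We will use one observation twice. \emph{Every block of a cyclic extremal pair
is extremal.} Indeed, the component of \(x\) in the block is nonzero by
cyclicity, and it is an eigenvector of \(f(B)\) with eigenvalue
\(\lambda(f)\).

\begin{proposition}[From slack to rigidity]
\label{prop:rigid}
Let \(L\) be a saturated optimal functional for \(f\). Suppose that, for some
\(c,\theta>0\),
\begin{equation}
 L'(g_L)\le c\,\bigl(L'(f)-\lambda(f)\bigr)^{2\theta}\qquad(L'\in\cM).
 \label{eq:errorbound}
\end{equation}
Then \(f\) is rigid with exponent \(\theta\), and the \(A^{(j)}\) are the
irreducible blocks of \(B^L\). If \(B^L\) is irreducible, then
\eqref{eq:stablevector} also holds, with \(x^\star=x^L\).
\end{proposition}
\begin{proof}
Fix an orthogonal decomposition of \(H^L\) into irreducible invariant
subspaces. Their dimensions sum to at most \(N_k\). Each of the blocks is
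extremal, and hence so is every family having one of them as a block.

Let \(\ip{x}{f(B)x}\le\lambda(f)+\eps\), and put \(\eta=\eps^\theta\). The map
\(J\) of Lemma~\ref{lem:intertwine} intertwines up to \(O(\eta)\). Since
\(\norm{Jx^L}=1\), its restriction \(J_1\) to one of the summands has norm at
least \(1/N_k\). Let \(A\) be the block on that summand, and put
\(T=J_1^TJ_1\). Then
\[
 TA_i=J_1^TB_iJ_1+O(\eta),\qquad\text{so}\qquad TA_i-A_iT=O(\eta).
\]
A symmetric matrix commuting with an irreducible family is scalar, because its
eigenspaces are invariant. Thus the linear map
\(T\mapsto(TA_i-A_iT)_i\) on symmetric matrices has kernel \(\R I\). It
follows that \(T=aI+O(\eta)\) with \(a\ge N_k^{-2}-O(\eta)\). For small
\(\eps\), the map
\[
 U=J_1T^{-1/2}=a^{-1/2}J_1+O(\eta)
\]
is an isometry satisfying \eqref{eq:stable}. Taking \(\eps=0\) shows that
every extremal family has one of our blocks. An irreducible extremal family
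must therefore equal one of them.

If \(B^L\) is irreducible, then \(J_1=J\) and \(\ip{x^L}{Tx^L}=1\). Hence
\(a=1+O(\eta)\) and \(Ux^L=x+O(\eta)\).
\end{proof}

\begin{proposition}[An unsaturated optimum is flexible]
\label{prop:flexible}
If some optimal functional for \(f\) is not saturated, then \(f\) is flexible.
\end{proposition}
\begin{proof}
Let \(L\) be such a functional, and let \(u\) be a unit eigenvector of \(C_L\)
with eigenvalue \(\tau\in(0,1)\). Then \(u\in H^L\), and \(u\) is orthogonal
to every \([\hat q]\). By \eqref{eq:model},
\[
 B_i^L\succeq\frac{1-\tau}{n+1}\,uu^T\qquad(0\le i\le n).
\]
Fix \(r\ge0\). On \(H^L\oplus\R^r\), consider
\[
 B_i=\Bigl(B_i^L\oplus\frac{I}{n+1}\Bigr)+Y_i\qquad(1\le i\le n),
\]
where the \(Y_i\) are symmetric with range in \(\R u\oplus\R^r\). This family
is feasible when the \(Y_i\) are small. The \(Y_i\) annihilate every
\([\hat q]\), so \eqref{eq:modelaction} gives \(q(B)x^L=q(B^L)x^L\) for all
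\(q\in\cP_k\). Thus \((B,x^L)\) has functional \(L\) and is extremal, and the
invariant subspace generated by \(x^L\) contains \(H^L\).

First take \(r=0\), \(Y_1=t\,uu^T\), and the other \(Y_i\) zero. The pair is
cyclic, so it is a finite direct sum of irreducible extremal families. As
\(t\) varies, \(\tr B_1\) takes uncountably many values. Hence there are
uncountably many such families.

Next take any \(r\ge1\). On \(\R^r\), let \(Z_1\) be a small diagonal matrix
with distinct entries, let \(Z_2\) be a small nonzero multiple of
\(\one\one^T\), and let the other \(Z_i\) vanish. These matrices have no
proper nonzero common invariant subspace. Fix a unit vector \(v\in\R^r\), and
take
\[
 Y_1=Z_1+t(uv^T+vu^T),\qquad Y_i=Z_i\quad(i\ge2).
\]
For small \(t\ne0\), the invariant subspace generated by \(x^L\) contains
\(H^L\) and \(B_1u\). It therefore contains \(v\), and then all of \(\R^r\).
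So every block of \(B\) is extremal.

Some irreducible block has dimension at least \(r\) once \(t\ne0\) is small
enough. Otherwise, by taking limits of the projections onto the summands, the
family at \(t=0\) would be a direct sum of blocks of dimension less than
\(r\). But \(\R^r\) is then an irreducible invariant subspace. Its projection
to one of those summands is a nonzero intertwiner, and is therefore injective.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The two cases exclude each other. Choose \(L\) in the relative interior of the
convex set of optimal functionals. If \(L\) is not saturated, apply
Proposition~\ref{prop:flexible}.

Suppose \(L\) is saturated. The affine function \(L'\mapsto L'(g_L)\) is
nonnegative on \(\cM\) and vanishes at \(L\). It therefore vanishes at every
optimal functional. The \L{}ojasiewicz inequality on \(\cM\) gives
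\eqref{eq:errorbound}, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let \(\Gamma\) be the trivial group for (i) and the full permutation group for
(ii). Let \(\cV\) be the space of \(\Gamma\)-invariant self-adjoint elements
of \(\cP_{2k}\). We regard \(\cM^\Gamma\) as a subset of the dual space
\(\cV^*\). By averaging, \(\lambda(g)=\min_{L\in\cM^\Gamma}L(g)\) for
\(g\in\cV\). For \(L\in\cM^\Gamma\), consider the closed convex cone
\[
 \mathcal C(L)=\{g\in\cV:L'(g)\ge L(g)\text{ for all }L'\in\cM^\Gamma\}.
\]

Write \(\cM^\Gamma\) as a finite union of semialgebraic smooth manifolds. If
\(L\) lies in one of them, say \(\Sigma\), then every \(g\in\mathcal C(L)\)
annihilates the tangent space of \(\Sigma\) at \(L\). The relative boundary of
\(\mathcal C(L)\) therefore has dimension at most
\(\dim\cV-\dim\Sigma-1\). These boundaries form a semialgebraic family, so
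their union over \(L\in\cM^\Gamma\) has dimension less than \(\dim\cV\).
Choose an algebraic hypersurface containing the union.

Let \(f\in\cV\) lie outside this hypersurface. Choose an extreme point \(L\)
of \(\cM^\Gamma\) that is optimal for \(f\). It is saturated by
Lemma~\ref{lem:extreme}. The polynomial
\(\bar g=\sum_{\gamma\in\Gamma}\gamma(g_L)\) lies in \(\mathcal C(L)\) and has
\(L(\bar g)=0\). Since \(f\) is in the relative interior of \(\mathcal C(L)\),
we have \(f-b\bar g\in\mathcal C(L)\) for some \(b>0\). Hence
\[
 L'(f)-\lambda(f)\ge b\,L'(\bar g)\ge b\,L'(g_L)\qquad(L'\in\cM).
\]
This is \eqref{eq:errorbound} with \(\theta=1/2\).
Proposition~\ref{prop:rigid} and Lemma~\ref{lem:extreme} give all the
assertions except optimality of the exponent.

For that, write \(A=A^{(1)}\). Choose a feasible scalar family \(z\in\R^n\)
with \(z_1\) not an eigenvalue of \(A_1\). The pair
\[
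 B=A\oplus z,\qquad x=\bigl(\sqrt{1-t^2}\,x^\star,\,t\bigr)
\]
has value \(\lambda(f)+O(t^2)\). Let \(w^T\) be the last row of any candidate
\(U\). Then
\[
 \norm{B_1U-UA_1}\ge\norm{(z_1I-A_1)w},\qquad
 \norm{Ux^\star-x}\ge t-\norm w.
\]
At least one of these is bounded below by a fixed positive multiple of \(t\).
\end{proof}

\section{The unique extremizers and the minimum dimension}
\label{sec:dimension}

Throughout this section, put \(N=N_{k-1}\), so that \(d_{n,k}=nN\).

\begin{proof}[Proof of Theorem~\ref{thm:dimension}(i) and (ii)]
If a pair is the only cyclic extremal pair of \(f\), then its functional is
the only optimal one, and is thus an extreme point of \(\cM\).
Lemmas~\ref{lem:extreme} and~\ref{lem:saturation} show that the pair is
irreducible and saturated. Conversely, an irreducible saturated pair is the
model of its functional \(L\). Proposition~\ref{prop:rigid}, with \(f=g_L\)
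and \(\eps=0\), shows that it is the only cyclic extremal pair of \(g_L\).

For (ii), take an optimal extreme point \(L\) of \(\cM\). Its model is
irreducible and saturated. Each \(P_i\) has rank at most \(N\) on \(\cK_L\),
which gives the rank bound. If \(\dim H^L>nN\), some nonzero vector of \(H^L\)
is annihilated by \(P_1,\ldots,P_n\). It spans a proper invariant subspace,
which is impossible.
\end{proof}

\begin{proposition}[A block of the largest dimension]
\label{prop:large}
There is an irreducible saturated pair of dimension \(nN\).
\end{proposition}
\begin{proof}
Let \(P_0,\ldots,P_n\) be the coordinate projections of \((\R^N)^{n+1}\). Let
\(\Omega\) be the set of all \((W,x)\), where \(W\) is a subspace of dimension
\(nN\) and \(x\in W\) is a unit vector. This is a connected real-analytic
manifold. Each point defines a pair on \(W\) through \(B_i=R_WP_i|_W\), where
\(R_W\) is the orthogonal projection onto \(W\).

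\emph{Saturated pairs are dense in \(\Omega\).}
The condition
\begin{equation}
 P_iH_{k-1}=\ran P_i\qquad(0\le i\le n)
 \label{eq:full}
\end{equation}
implies saturation. It says that \(n+1\) determinants of order \(N\), each
analytic on \(\Omega\), are nonzero. So it is enough to satisfy it at one
point.

Take the Euclidean space whose orthonormal basis is the set of words of length
less than \(k\). Let \(\ell_i\) prepend the letter \(i\), sending words of
length \(k-1\) to zero. For small \(t>0\), the operators
\(I/(n+1)+t(\ell_i+\ell_i^T)\), \(1\le i\le n\), are positive definite, and so
is \(I\) minus their sum. A word \(w\) of length less than \(k\) in these
operators sends the empty word to \(t^{|w|}w\) plus shorter words. The
functional \(L\) of this family and the empty word therefore has
\(G_L\succ0\).

We may thus identify \(\cK_L\) with \((\R^N)^{n+1}\). By \eqref{eq:dimE} and
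\eqref{eq:forced}, the kernel of \(C_L\) in \(\cK_L'\) has dimension \(N-1\),
and \(\cK_L'\ne\cK_L\). Extend \(C_L|_{\cK_L'}\) to an orthogonal projection
\(C\) whose kernel has dimension \(N\). By \eqref{eq:modelaction}, the point
\((\ran C,[\hat1])\in\Omega\) satisfies \eqref{eq:full}.

\emph{Irreducible pairs form a nonempty open subset of \(\Omega\).}
Openness follows by taking limits of invariant subspaces. For existence,
choose an irreducible family \(F_0,\ldots,F_n\succ0\) on \(\R^N\) with sum
\(I\). For example, use \(F_i=I/(n+1)+Z_i\) for \(i\ge1\), with \(Z_i\) as in
Proposition~\ref{prop:flexible}. Define \(W\) by
\[
 W^\perp=\{(F_0^{1/2}z,\ldots,F_n^{1/2}z):z\in\R^N\}.
\]
The compressions of the \(P_i\) to \(W^\perp\) are equivalent to the \(F_i\).
Since each \(F_i\) is invertible,
\[
 P_iW^\perp=\ran P_i,\qquad W\cap\ran P_i=\{0\}.
\]

Let \(K\subseteq W\) be invariant under \(B\), and put
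\(\widetilde K=\sum_{i=0}^nP_iK\). This subspace contains \(K\), is invariant
under every \(P_i\), and satisfies \(R_W\widetilde K=K\). Hence
\(\widetilde K=K\oplus K'\) with \(K'\subseteq W^\perp\), and \(K'\) is
invariant under the compressions of the \(P_i\). Thus \(K'=\{0\}\) or
\(K'=W^\perp\). In the first case, \(P_iK\subseteq W\cap\ran P_i\) for all
\(i\), so \(K=\{0\}\). In the second, \(\widetilde K\) contains every
\(\ran P_i\), so \(K=W\).

A dense set meets every nonempty open set, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}(iii)]
Let \(L\) be the functional of the pair in Proposition~\ref{prop:large}. Then
\(\lambda(g_L)=0\), and every extremal family of \(g_L\) has a block of
dimension \(nN\). By compactness, there is \(b>0\) with \(g_L(B)\succeq bI\)
in all smaller dimensions. Take \(f=g_L-b\).
\end{proof}

\section{The two-factor bound and the role of parity}
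\label{sec:consequences}

The first result of this section answers the stability question in the
conclusion of \cite{zhao}. Zhao's family on \(\R^n\) is
\[
 B_i^\star=b_ib_i^T,\qquad
 b_i=\bigl(I-(1-2^{-1/2})ee^T\bigr)e_i,\qquad e=n^{-1/2}\one.
\]

\begin{corollary}[Stability of the two-factor endpoint]
\label{cor:two}
For each \(n\ge2\) there are \(c,\eps_0>0\) with the following property. If a
pair satisfies
\[
 \sum_{\substack{1\le i,j\le n\\ i\ne j}}\ip{x}{B_iB_jx}
 \le-\frac{n-1}{4n}+\eps,\qquad0\le\eps\le\eps_0,
\]
then there is an isometry \(U:\R^n\to H\) with \(\norm{Ue-x}\le c\sqrt\eps\)
and \(\norm{B_iU-UB_i^\star}\le c\sqrt\eps\) for \(1\le i\le n\).
\end{corollary}
\begin{proof}
Take \(k=1\), so that \(E=\R^{n+1}\), with standard basis
\(\delta_0,\ldots,\delta_n\). The slack identity of \cite{zhao}, which follows
by expansion, reads
\[
 \sum_{\substack{1\le i,j\le n\\ i\ne j}}X_iX_j+\frac{n-1}{4n}
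 =\frac{n-1}{4n}\,\sigma(\one-2\delta_0)^2
  +\frac1n\sum_{1\le i<j\le n}D(\delta_i-\delta_j).
\]
The pair \((B^\star,e)\) attains equality in \eqref{eq:two} \cite{zhao}, so
its functional \(L\) annihilates every term on the right.

Each of \(B_0^\star=ee^T/2,B_1^\star,\ldots,B_n^\star\) has rank one and does
not annihilate \(e\). Hence the pair is saturated and \(G_L\succ0\). It is
irreducible because the \(b_i\) span \(\R^n\) and no two are orthogonal. Thus
\(\dim E_+=n\) and \(\dim E_-=1\). We may take \(S_-=\{\one-2\delta_0\}\), and
let \(S_+\) consist of \(\one\) and the vectors \(\delta_i-\delta_j\) above.
Since \(D(\one)=0\), the displayed slack is at least \(g_L/(4n)\) on every
feasible family. Apply Proposition~\ref{prop:rigid}.
\end{proof}

A polynomial of degree \(2k-1\) does not see the free part of \(C_L\). This
can make flexibility persist under perturbation.

\begin{proposition}[Flexible cubics]
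\label{prop:odd}
For \(n=54\), a nonempty open set of self-adjoint elements of \(\cP_3\)
consists of flexible polynomials.
\end{proposition}
\begin{proof}
Take \(k=2\). Let \(\cM_3\) be the compact convex set of restrictions of
\(\cM\) to \(\cP_3\). The form \(G_L\) depends only on this restriction. We
first find an extreme point of \(\cM_3\) with \(\rank G_L\ge120\).

Identify the labels \(0,\ldots,54\) with the \(25\) points \(a\) and the
\(30\) lines \(\ell\) of the affine plane of order five. In \(\R^{25}\), put
\(e=\one/5\). Let \(Q_\ell\) be the projection onto the four-dimensional space
of vectors supported on \(\ell\) with sum zero. Two distinct points lie on
exactly one line, so \(\sum_\ell Q_\ell=5(I-ee^T)\). For \(L\in\cM_3\), define
positive semidefinite \(25\times25\) matrices by
\[
 (T_\ell)_{ab}=L(X_aX_\ell X_b).
\]
The conditions \(L(X_\ell)=0\) and \(\tr((I-Q_\ell)T_\ell)=0\), for all
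\(\ell\), define a face of \(\cM_3\).

Let \((B,x)\) represent a point of this face. Then \(B_\ell x=0\), and
\(\pi_a=\ip{x}{B_ax}\) is a probability vector. For \(z\in\R^{25}\), put
\(y=\sum_az_aB_ax\). Completing the square gives
\[
 z^T\Bigl(\sum_\ell T_\ell\Bigr)z
 =\norm y^2-\sum_a\ip{y}{B_ay}
 =\sum_a\ip{z_ax-y}{B_ay}\le\frac14\sum_a\pi_az_a^2.
\]
The left side is unchanged when a multiple of \(\one\) is added to \(z\).
Hence
\[
 \sum_\ell T_\ell\preceq\tfrac14\bigl(\diag\pi-\pi\pi^T\bigr).
\]
It follows that \(\sum_\ell\tr T_\ell\le6/25\), and that equality forces
\(\sum_\ell T_\ell=(I-ee^T)/100\). Equality holds on the face for the pair
\[
 B_a=F^{1/2}e_ae_a^TF^{1/2},\qquad B_\ell=\tfrac1{10}Q_\ell,\qquad x=e,
 \qquad\text{where }F=\tfrac12(I+ee^T),
\]
which has \(T_\ell=Q_\ell/500\). The equality cases thus form a nonempty face
of \(\cM_3\). On it, \(\sum_\ell T_\ell\) determines the off-diagonal entries
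of each \(T_\ell\), and the zero row sums determine the diagonal. So
\(T_\ell=Q_\ell/500\) throughout. Any extreme point of this face has
\(\rank G_L\ge30\cdot4=120\).

Exposed points of a compact convex set are dense among its extreme points
\cite[Theorem~18.6]{rock}, and rank is lower semicontinuous. Hence some
\(f_0=f_0^*\in\cP_3\) has a unique minimizer on \(\cM_3\), with
\(\rank G_L\ge120\). By compactness, the same rank bound holds for every
optimal \(L\in\cM\) of every self-adjoint \(f\in\cP_3\) near \(f_0\).

By \eqref{eq:dimE}, \(\dim\cK_L'\le109\), so \(\cK_L'\ne\cK_L\). Let \(C\)
equal \(C_L\) on \(\cK_L'\) and \(I/2\) on its orthogonal complement. By
Lemma~\ref{lem:change}, \(L^C\) is optimal for \(f\) and is not saturated.
Apply Proposition~\ref{prop:flexible}.
\end{proof}

\section{Every number of matrices at once}
\label{sec:alln}

For a partition \(\pi\) of \(\{1,\ldots,j\}\), let \(m_\pi\) be the sum of all
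words \(X_{i_1}\cdots X_{i_j}\), with letters in \(\{1,\ldots,n\}\), such that
\(i_a=i_b\) exactly when \(a,b\) lie in the same part. The empty partition
gives \(1\). A \emph{uniform family} of degree at most \(2k\) is a sequence of
self-adjoint polynomials
\[
 f_n=\sum_\pi c_\pi(n)\,m_\pi\qquad(n\ge2),
\]
where \(\pi\) runs over the partitions with \(j\le2k\) and
\(c_\pi\in\Q[t]\). For example, the Recht--R\'e inequality of length \(m\) is
the positivity of the two uniform families
\[
 n(n-1)\cdots(n-m+1)\pm n^m
 \sum_{i_1,\ldots,i_m\text{ distinct}}X_{i_1}\cdots X_{i_m}.
\]

\begin{theorem}[Uniformity in \(n\)]
\label{thm:alln}
Let \((f_n)\) be a uniform family of degree at most \(2k\).
\begin{enumerate}[(i)]
\item Each of the sets \(\{n:\lambda(f_n)\ge0\}\) and
\(\{n:f_n\text{ is rigid}\}\) is finite or cofinite. An algorithm computes
both sets from the coefficients \(c_\pi\).
\item For all large \(n\), \(\lambda(f_n)\) agrees with one real algebraic
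function of \(n\).
\item If \(f_n\) is rigid for all large \(n\), then the largest dimension of a
cyclic extremal pair is eventually a polynomial in \(n\), of degree at most
\(k\).
\end{enumerate}
\end{theorem}
\begin{proof}
Averaging a relative interior point of the optimal set over all permutations
gives an invariant relative interior point. By the proof of
Theorem~\ref{thm:dichotomy} and by Proposition~\ref{prop:flexible}, \(f_n\) is
therefore rigid exactly when all invariant optimal functionals are saturated.
Saturation means
\[
 \rank M_L+\rank(G_L-M_L)=\rank G_L,
\]
since these are the ranks of \(C_L\), \(I-C_L\) and \(I\). In the rigid case,
Lemma~\ref{lem:saturation} shows that a cyclic extremal pair has dimension
\(\rank M_L\). Averaging \(L\) over permutations cannot decrease this rank. So
only invariant functionals matter for all three assertions. Each fixed \(n\)
can be handled by quantifier elimination, and we assume \(n\ge2k\).

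An invariant functional is specified by one number \(y_\pi\) for each
partition, namely its value on any word of \(m_\pi\). The conditions
\(L(1)=1\) and \(L(q^*)=L(q)\) are linear equations in \(y\) that do not
depend on \(n\). The value \(L(f_n)\) is a polynomial in \((n,y)\).

For \(w\in\{0,\ldots,n\}^k\), take the element of \(E\) with
\(X_{w_2}\cdots X_{w_k}\) in coordinate \(w_1\) and zero elsewhere. These
elements span \(E\). Let \(Z\) be the matrix of \(M_L\), \(G_L\) or
\(G_L-M_L\) on this spanning set. Define the \emph{pattern} of a string to be
the record of which letters are zero and which letters coincide. An entry of
\(Z\) depends only on the joint pattern of its two indices. It is a computable
polynomial in \((n,y)\): expand each \(X_0\) and group the summation indices
by their coincidences, so that every group is counted by a falling factorial.
The same grouping shows that every \(\tr Z^j\) is a computable polynomial in
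\((n,y)\).

The permutation-invariant matrices form an algebra. Its dimension is the
number \(\beta\) of patterns of length \(2k\), which is independent of \(n\).
Thus \(Z\) has at most \(\beta\) distinct eigenvalues. By interpolation, with
\(h\) ranging over real polynomials of degree at most \(\beta\),
\begin{align*}
 Z\succeq0&\iff\tr\bigl(Z\,h(Z)^2\bigr)\ge0\text{ for all }h,\\
 \rank Z=r&\iff\text{some }h\text{ has }h(0)=0,\
 \tr\bigl(Z^2(I-h(Z))^2\bigr)=0,\ \tr h(Z)=r.
\end{align*}
Consequently admissibility, optimality, rigidity, the value
\(\lambda(f_n)\), and the dimension in (iii) are all described by first-order
formulas over \(\Q\) in which \(n\) is a parameter.

Let that parameter range over the reals and eliminate quantifiers. A
semialgebraic subset of the line is a finite union of points and intervals,
which proves (i). The formulas for the value and for the largest rank have a
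unique solution at every large integer, and hence at every large real number.
They define semialgebraic functions. Such a function is eventually algebraic
and has a convergent Puiseux expansion at infinity. This proves (ii).

The Puiseux expansion shows that finite differences of sufficiently high order
tend to zero. For the dimension in (iii), these differences are integers, so
they eventually vanish. The dimension is thus eventually a polynomial in
\(n\). Its degree is at most \(k\) because it is bounded by \(N_k\).
\end{proof}

Restricting the dimension changes the answer.

\begin{theorem}[Fixed dimension]
\label{thm:undecidable}
Fix \(d\ge1\). No algorithm decides, given a uniform family, whether
\(f_n(B)\succeq0\) for all \(n\ge2\) and all feasible families of dimension
\(d\).
\end{theorem}

The degree is part of the input here, as it is in
Theorem~\ref{thm:alln}(i). The proof is in Appendix~\ref{sec:appendix}.

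\section{Conclusion}
\label{sec:conclusion}

Rigidity on the matrix simplex is governed by one positive contraction
attached to the optimal moments. If it is a projection at every optimum, the
irreducible extremizers are finite in number and stable. Otherwise they are
uncountable in number and unbounded in dimension. In even degree it is a
projection at every extreme point, which is why the behavior found in
\cite{zhao} is generic.

Several questions remain. A generic statement says nothing about a particular
polynomial, and we have not determined which case holds for the Recht--R\'e
sums of length at least three. The stability constants are independent of the
dimension, but we give no bound on their growth with \(n\).
Theorem~\ref{thm:undecidable} rules out a general method in fixed dimension,
but does not prevent a formula for the two-factor problem there. It would also
be useful to know which other linear matrix constraints make even-degree
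inequalities generically rigid.

\section{Disclosure}
\label{sec:disclosure}

This paper was written by Claude, an AI system made by Anthropic. None of the
proofs relies on a computer calculation. They have not been formally verified
or independently refereed.

\begin{thebibliography}{99}

\bibitem{abdr}
J.~Acevedo, G.~Blekherman, S.~Debus and C.~Riener.
The wonderful geometry of the Vandermonde map.
arXiv preprint, 2023.

\bibitem{bcr}
J.~Bochnak, M.~Coste and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{bdl}
J.~Bolte, A.~Daniilidis and A.~S.~Lewis.
Generic optimality conditions for semialgebraic convex programs.
\emph{Math. Oper. Res.} 36 (2011), 55--70.

\bibitem{ckp}
K.~Cafuta, I.~Klep and J.~Povh.
Constrained polynomial optimization problems with noncommuting variables.
\emph{SIAM J. Optim.} 22 (2012), 363--383.

\bibitem{desa}
C.~De Sa.
Random reshuffling is not always better.
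\emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{ds}
H.~Dette and W.~J.~Studden.
\emph{The Theory of Canonical Moments with Applications in Statistics,
Probability, and Analysis}. Wiley, 1997.

\bibitem{hkm}
J.~W.~Helton, I.~Klep and S.~McCullough.
The convex Positivstellensatz in a free algebra.
\emph{Adv. Math.} 231 (2012), 516--534.

\bibitem{jkm}
A.~Jindal, I.~Klep and S.~McCullough.
Operator-valued Positivstellens\"atze on matrix convex sets and free products
of finite abelian groups. arXiv:2604.27062, 2026.

\bibitem{lailim}
Z.~Lai and L.-H.~Lim.
Recht--R\'e noncommutative arithmetic-geometric mean conjecture is false.
\emph{Proc. ICML}, PMLR 119 (2020), 5608--5617.

\bibitem{mat}
Yu.~V.~Matiyasevich.
\emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{milton}
G.~W.~Milton.
Multicomponent composites, electrical networks and new types of continued
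fraction I, II. \emph{Comm. Math. Phys.} 111 (1987), 281--327 and 329--372.

\bibitem{pna}
S.~Pironio, M.~Navascu\'es and A.~Ac\'in.
Convergent relaxations of polynomial optimization problems with noncommuting
variables. \emph{SIAM J. Optim.} 20 (2010), 2157--2180.

\bibitem{recht}
B.~Recht and C.~R\'e.
Toward a noncommutative arithmetic-geometric mean inequality: conjectures,
case-studies, and consequences.
\emph{Proc. COLT}, PMLR 23 (2012), 11.1--11.24.

\bibitem{rtal}
C.~Riener, T.~Theobald, L.~J.~Andr\'en and J.~B.~Lasserre.
Exploiting symmetries in SDP-relaxations for polynomial optimization.
\emph{Math. Oper. Res.} 38 (2013), 122--141.

\bibitem{rock}
R.~T.~Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{zhao}
J.~Zhao.
Sharpness and rigidity of the two-factor Recht--R\'e lower bound.
arXiv:2610.00155, 2026.

\end{thebibliography}

\appendix
\section{Undecidability in a fixed dimension}
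\label{sec:appendix}

No algorithm decides whether a given \(q\in\mathbb Z[a_1,\ldots,a_r]\) has a
zero in nonnegative integers \cite{mat}. We prove
Theorem~\ref{thm:undecidable} by reduction from this problem.

\emph{Scalars.}
Let \(\ell_0,\ldots,\ell_r\) be the Lagrange polynomials for the nodes
\(0,\ldots,r\), and put \(\omega(t)=\prod_{j=0}^r(t-j)\). Define
\[
 \Lambda_j=\sum_{i=1}^n\ell_j(rnX_i)\quad(1\le j\le r),\qquad
 h_n=16\,q(\Lambda)^*q(\Lambda)-2+Kn^K\sum_{i=1}^n\omega(rnX_i)^2.
\]
The factors in each monomial of \(q\) are taken in a fixed order, and \(K\) is
an integer chosen below. This is a uniform family.

Suppose \(q(a)=0\) for a nonnegative integer vector \(a\). Take
\(n\ge2+\sum_ja_j\). For each \(j\), set \(a_j\) of the variables equal to
\(j/(rn)\), and set the rest to zero. This scalar family is feasible, and
\(h_n=-2\) there.

Suppose instead that \(q\) has no such zero. We claim that \(h_n\ge2\) on all
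of \(\R^n\), for a suitable \(K\). This is clear where the last term of
\(h_n\) is at least \(4\). Elsewhere, each \(rnX_i\) is within
\[
 \eta=\bigl(4/(Kn^K)\bigr)^{1/(2r+2)}
\]
of a node. Then \(\Lambda\) is within \(O(n\eta)\) of a point of
\(\{0,\ldots,n\}^r\), so \(q(\Lambda)\) is within \(O(n^{\deg q}\eta)\) of a
nonzero integer. The implied constants are computable from \(q\). We can
therefore compute a \(K\) for which this error is at most \(1/2\) for all
\(n\). Then \(|q(\Lambda)|\ge1/2\), and the claim follows.

\emph{Matrices of dimension \(d\).}
With \(w\) running over words in \(X_1,\ldots,X_n\), put
\[
 \kappa_n=\sum_{|w|<d}\ \sum_{i,j=1}^n
 \bigl((X_iX_j-X_jX_i)w\bigr)^*\bigl((X_iX_j-X_jX_i)w\bigr),\qquad
 f_n=h_n+K'n^{K'}\kappa_n.
\]
This is again a uniform family. If \(q\) has a zero, multiples of the identity
give \(f_n(B)=-2I\) for some \(n\). Assume that \(q\) has no zero.

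Words of length less than \(d\) span the invariant subspace generated by a
vector \(x\in\R^d\). Hence \(\ip{x}{\kappa_n(B)x}=0\) implies that the \(B_i\)
commute on that subspace. We need an approximate form of this fact that is
uniform in \(n\).

Let \((B,x)\) be a pair of dimension \(d\), and put
\(\eps=\ip{x}{\kappa_n(B)x}\). Among the \(B_i\), choose a basis of their
linear span with maximal volume. Pad it with zero matrices to a tuple
\(Y=(Y_1,\ldots,Y_{d^2})\). By Cramer's rule, \(B_i=\sum_at_{ia}Y_a\) with
\(|t_{ia}|\le1\). Also \(\ip{x}{\kappa_{d^2}(Y)x}\le\eps\).

Apply the \L{}ojasiewicz inequality on the compact set
\(\{0\preceq Y_a\preceq I,\ \norm x=1\}\), with \(v\) the distance to the zero
set of \(\ip{x}{\kappa_{d^2}(Y)x}\). Let \((Y',x')\) be a nearest point of
that zero set, and put \(B_i'=\sum_at_{ia}Y_a'\). We obtain
\[
 \norm{x-x'}+\max_i\norm{B_i-B_i'}\le c\,\eps^{1/c}\qquad(\eps\le1),
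\]
where the integer \(c\) depends only on \(d\). The symmetric matrices \(B_i'\)
commute on an invariant subspace containing \(x'\). The scalar claim therefore
gives \(\ip{x'}{h_n(B')x'}\ge2\).

From \(q\) we can compute an integer \(b\ge1\) such that \(bn^b\) bounds both
the absolute value and the Lipschitz constant of
\((B,x)\mapsto\ip{x}{h_n(B)x}\), for unit vectors and matrices of norm at most
\(2\). Since \(d\) is fixed, we can then compute \(K'\) such that, for all
\(n\),
\[
 c\,\Bigl(\frac{bn^b}{K'n^{K'}}\Bigr)^{1/c}\le\frac1{bn^b}.
\]
If \(K'n^{K'}\eps\ge bn^b\), then \(\ip{x}{f_n(B)x}\ge0\) directly. Otherwise
\((B,x)\) is within \(1/(bn^b)\) of \((B',x')\), so
\(\ip{x}{h_n(B)x}\ge1\).

Thus \(f_n\) is positive semidefinite on all feasible \(d\)-dimensional
families, for all \(n\), exactly when \(q\) has no zero in nonnegative
integers. \qed

\end{document}
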